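\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Perfect Quantum Network Coding over Qubits Can Require\\[2mm]
Linearly Many Rounds of Backward Communication}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Kobayashi, Le Gall, Nishimura and R\"otteler showed that every classical solution to a $k$-pair problem yields a perfect quantum solution when classical communication is free. For linear codes, all classical messages can go straight to the targets. For nonlinear codes, their protocol returns through the network in reverse topological order. We ask whether this backward pass can be avoided, possibly by a protocol unrelated to the given code. For perfect transmission with a single use of a network of qubit channels, the answer is no. We construct bounded-degree instances with $O(n)$ nodes and a binary classical solution on which, in every run of every finite perfect quantum protocol, $n$ nodes of a directed path transmit both in the order of the path and in the reverse order. This holds even if every edge carries an EPR-pair from the start and all classical messages are broadcast. Hence the worst-case number of rounds is linear in the number of nodes. Stabilizer operations cannot solve these instances in any number of rounds. We also show that, in the same model, $2\delta$ rounds suffice for a binary code with at most $\delta\ge1$ nonlinear nodes on each path.

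\section{Introduction}

Network coding \cite{ACLY} lets the nodes of a network combine the messages they receive. In the $k$-pair problem, $k$ sources each have a message for their own target, and each edge of a directed acyclic graph carries one symbol. In the quantum version, the messages and the edges are quantum. We consider the setting where classical communication is free.

Kobayashi, Le Gall, Nishimura and R\"otteler gave two ways to turn a classical solution into a quantum one. Both run the code coherently, measure the leftover registers in the Fourier basis, and correct the resulting phase. If the code is linear, the targets can make the correction \cite{KLNR09}. Every node then acts once, and no message has to travel backward. If the code is nonlinear, each outcome is returned to the node that computed the measured register \cite{KLNR11}. That node must keep its own registers coherent until its successors have answered, so the measurements proceed in reverse topological order.

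This order is needed for the correctness of that particular protocol. Our question is whether the \emph{task} needs it. Does every classically solvable instance have a quantum solution in which classical information only flows forward, or at least one with few rounds?

A negative answer has to deal with more than simulations of the given code. A quantum protocol may reverse edges by teleportation, let the nodes act in any order, and apply operations with no classical counterpart. The known networks that force a binary code to be nonlinear \cite{DFZ} are analyzed only against classical codes that respect the directions of the edges.

\medskip
\noindent{\bf Our contribution.}
We show that the backward pass is unavoidable for perfect transmission with one qubit per edge. We construct classically solvable instances with $O(n)$ nodes on which every protocol makes both a forward pass and a backward pass over some $n$ nodes of a directed path. The protocol of Ref.~\cite{KLNR11} is therefore optimal in the worst case, up to a constant factor, in its number of rounds. Linear codes need only one round in the same model. We also give a protocol that interpolates between these two cases, with a number of rounds proportional to the number of nonlinear nodes on a path.

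The lower bound has two ingredients. The first is a rigidity result, which gives a partial converse to Ref.~\cite{KLNR11}. For any circuit of Toffoli gates, we build a network of proportional size in which every perfect quantum solution computes that circuit, up to negations, local bases and phases attached to the individual gates. We use it to force the nodes along two paths to compute a running AND.

The second ingredient concerns time. At the end of a run, the operation performed by an AND node singles out certain directions in the state spaces of its edges. We record the step at which each direction becomes determined, and show that these steps belong to the nodes of a path and occur in a prescribed order.

\medskip
\noindent{\bf Related work.}
Leung, Oppenheim and Winter \cite{LOW} showed that the butterfly network has no quantum solution if classical messages must follow the directed edges. That obstruction disappears, for all linear codes, once messages may be sent to any later node \cite{KLNR09}. De Beaudrap and Roetteler \cite{BR} interpreted the linear protocols as measurement-based computations. De Beaudrap and Herbert \cite{BH} showed that linear codes can be simulated out of order, in a depth independent of the lengths of the paths.

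For local operations and classical communication (LOCC) in general, additional rounds are known to help in random-party distillation \cite{Chi}, in transformations of mixed states \cite{CH}, and in implementing nonlocal gates \cite{WSM}. Closest to our setting, Spee and Kraft \cite{SK} found a three-party state that can be prepared from a triangle of EPR-pairs only if some party measures more than once. In our result the final state also consists of EPR-pairs, and a constant fraction of the nodes must act more than once, in a prescribed order. We are not aware of an earlier lower bound on rounds for the $k$-pair problem with broadcast classical communication. The recent disproof of the undirected multiple-unicast conjecture \cite{ZLL} concerns rates and is not used here.

Several of our tools have earlier sources. Our guards adapt the butterfly gadget of Dougherty and Zeger \cite{DZ}. Akibue and Murao \cite{AM} analyzed ladder-shaped quantum networks through operator Schmidt ranks. The Toffoli circuit we use is due to Barenco et al.~\cite{Bar}. Following each party's accumulated operator along the tree of an LOCC protocol is a standard method; see, e.g., Cohen \cite{Coh}.

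\section{The $k$-pair problem}\label{sec:model}

\subsubsection*{The classical $k$-pair problem.}
An instance consists of a directed acyclic graph $G=(V,E)$, sources $s_1,\dots,s_k$ of fan-in zero, and targets $t_1,\dots,t_k$ of fan-in one and fan-out zero. Sources and targets are called \emph{terminals}. The source $s_i$ receives a bit $x_i$ on a virtual incoming edge. A \emph{binary code} assigns to each edge $e$ a Boolean function $f_e$ of the bits entering its tail. It is a \emph{solution} if $t_i$ always receives $x_i$. Bits are added modulo two.

\subsubsection*{The quantum $k$-pair problem.}
Here each edge transmits one qubit, once, and an arbitrary $k$-qubit state must be moved from the sources to the targets with fidelity one. In the \emph{EPR-pair sharing problem}, it is only required that each pair $(s_i,t_i)$ end up with an EPR-pair. A solution to the first problem gives one to the second, so we prove lower bounds for the second.

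We use the following permissive model. Initially, the two ends of each edge share an EPR-pair, and there is no other entanglement. In a \emph{step}, one node, the \emph{speaker}, applies a quantum instrument to its registers and announces the outcome to all nodes. The speaker and the instrument may depend on all earlier announcements. After the last step, every node applies a final local operation, which may also depend on the announcements, and discards everything but its output. Protocols are finite: they have finitely many steps and outcomes, and finite-dimensional registers. A \emph{run} is a complete sequence of steps with positive probability. A protocol is \emph{perfect} if every run produces exactly the required state.

Protocols with quantum channels fit into this model, since sending a qubit can be replaced by teleporting it. A node then speaks whenever it transmits anything, classical or quantum. Its other operations can be postponed until its next step or the end.

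Fix any topological order of $G$. A \emph{sweep} is a sequence of consecutive steps whose speakers increase in this order. A \emph{round} is a set of simultaneous steps by distinct nodes, each depending only on earlier rounds. A round can always be executed as a sweep.

\section{Main result}

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is an instance $G_n$ of the $k$-pair problem, with $O(n)$ nodes and with fan-in and fan-out at most three, that has the following properties.
\begin{itemize}
\item[(i)] It has a binary classical solution.
\item[(ii)] For every run of every perfect protocol for EPR-pair sharing on $G_n$, in the model of Section~\ref{sec:model}, there are distinct nodes $v_1,\dots,v_n$, lying in this order on a directed path, such that both $(v_1,\dots,v_n)$ and $(v_n,\dots,v_1)$ are subsequences of the sequence of speakers.
\end{itemize}
\end{theorem}

By Ref.~\cite{KLNR11}, every instance with a binary solution has a perfect quantum solution. In our model, that protocol is one sweep followed by one sweep in the reverse order, so it has at most $2|V|$ steps. Theorem~\ref{thm:main} says that both passes are needed on a constant fraction of the nodes. The constant is small, and we have not tried to optimize it.

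\begin{corollary}\label{cor}
Every perfect protocol for the quantum $k$-pair problem or for EPR-pair sharing on $G_n$ has the following properties.
\begin{itemize}
\item[(a)] It uses at least $n$ sweeps, and hence at least $n$ rounds.
\item[(b)] Its classical messages cannot all go forward in a topological order, if the edges are used as quantum channels in their given directions.
\item[(c)] In every run, at least $n-1$ nodes speak more than once.
\item[(d)] It does not consist only of stabilizer operations (preparations of $\ket0$, Clifford gates, Pauli measurements and discarding, with arbitrary classical control).
\end{itemize}
\end{corollary}

For (a), no two steps of the subsequence $(v_n,\dots,v_1)$ lie in the same sweep. For (b), if all messages go forward, then the nodes can be executed one after another in a single sweep. For (c), two nodes that each speak once cannot speak in both orders. Statement (d) is proved at the end of Section~\ref{sec:instance}.

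These results concern exact transmission in a single use of the network. We make no claim about approximate transmission, larger alphabets, or rates under time sharing.

\section{Construction}

We first reduce protocols to algebraic objects and show how to force their form. The proof of Theorem~\ref{thm:main} follows in Section~\ref{sec:proof}.

\subsection{Circuit instances}

A \emph{circuit instance} has $k$ \emph{wires}, the $i$-th running from $s_i$ to $t_i$, which pass through a sequence of \emph{gates} of three kinds.
\begin{itemize}
\item A \emph{box} is a single node through which three wires pass.
\item A \emph{chain} on wires $(w_0,\dots,w_l)$ has one node on each of these wires and, for $0\le j<l$, an edge from the node on $w_j$ to the node on $w_{j+1}$. This edge is called \emph{bond $j$}. A chain on two wires is a \emph{rung}.
\item A \emph{crossing} adds no node and exchanges the names of two wires.
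\end{itemize}
A \emph{tensor} at a non-terminal node is a linear map from the qubits of its incoming edges to those of its outgoing edges. Given a tensor at each such node, every gate defines an operator on its wires; a crossing defines the swap. The tensors form a \emph{unitary solution} if every gate is unitary and the product of all gates is a tensor product of one-qubit unitaries.

Consider a perfect protocol for EPR-pair sharing. We may assume that each outcome has a single Kraus operator, by having the speaker also announce the Kraus index. We \emph{complete} the protocol by treating the final operation of each node, including the discarding, as one more step of this kind. Since the required output is pure, the completed protocol is still perfect.

The histories $h$ of positive probability form a tree. Let $K_v(h)$ be the product of the Kraus operators applied by $v$ up to $h$. The unnormalized state at $h$ is obtained by applying $\bigotimes_v K_v(h)$ to the EPR-pairs. For a non-terminal node $v$, each row of $K_v(h)$ is a linear form on the qubits of its edges. Using the computational basis, we read it as a tensor at $v$. Let $\calA_v(h)$ be the span of these tensors. At a leaf $\ell$ there is only one row, which we denote by $A_v(\ell)$. Applying these forms to the EPR-pairs amounts to composing the tensors.

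\begin{lemma}\label{lem:unitary}
On a circuit instance, the tensors $A_v(\ell)$ at any leaf form a unitary solution, after rescaling.
\end{lemma}

\begin{proof}
Let $L$ consist of the sources and the nodes of the first $t$ gates, and let $R$ be its complement. Exactly $k$ edges join $L$ and $R$. The state at a history $h$ is $F_L\otimes F_R$ applied to these $k$ EPR-pairs, where $F_L$ collects the Kraus operators and the EPR-pairs inside $L$, and similarly for $F_R$. Its Schmidt rank is at most $2^k$. The rest of the protocol turns it into $k$ EPR-pairs with certainty, and entanglement entropy does not increase on average under LOCC. So the state has $2^k$ equal Schmidt coefficients.

At the root, $F_L$ and $F_R$ are isometries. A step changes only one of them. If the other is proportional to an isometry, then the Schmidt coefficients are proportional to the singular values of the changed one. By induction, both are always proportional to isometries.

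At a leaf, the transpose of $F_L$ is the product of the first $t$ gates and of one-qubit maps at the sources. Varying $t$ from zero to the number of gates, we see that all gates and all one-qubit maps at the terminals are proportional to unitaries. Since the output consists of EPR-pairs, their product is proportional to the identity.
\end{proof}

\subsection{Guards}

An \emph{axis} is a one-qubit Hermitian unitary of trace zero. Two commuting axes on the same qubit agree up to sign. A one-qubit unitary of trace zero is a multiple of an axis.

A rung has operator Schmidt rank at most two. A unitary of operator Schmidt rank at most two becomes diagonal after multiplication by local unitaries on both sides \cite{CY}. A unitary rung can thus be written as a controlled gate, in suitable input and output bases, with either wire as the control.

A \emph{guard} connects two places on \emph{data wires} by means of a new \emph{test wire}, which has its own source and target. At the earlier place, the guard \emph{opens} with a rung from the data wire to the test wire. At the later place, it \emph{closes} with a rung from the test wire to the data wire, a rung in the opposite direction, and a crossing of the two wires. No other gate touches the test wire.

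Suppose that a classical code carries the same bit $x$ at both places. Let each rung add the bit at its tail to the bit at its head. The test bit $p$ and the data bit then evolve as
\[
(p,x)\to(p+x,x)\quad\text{at the opening},\qquad
(p+x,x)\to(p+x,p)\to(x,p)\to(p,x)\quad\text{at the closing}.
\]
So the test bit is delivered and the data are unaffected. The next lemma shows that a quantum solution must behave similarly.

\begin{lemma}\label{lem:guard}
Let $O$ and $Q$ be the operators of the opening and the closing of a guard, and let $J$ be the product of the gates between them. Suppose that all gates are unitary, and that $QJO$ is the tensor product of a unitary on the test wire and a unitary on the other wires. Then, in suitable bases of the test wire,
\[
O=\proj0\otimes O_0+\proj1\otimes O_0A,\qquad
Q=\proj0\otimes Q_0+\proj1\otimes Q_0B,
\]
where $O_0,Q_0$ are one-qubit unitaries and $A,B$ are axes.
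\end{lemma}

\begin{proof}
Write $O=\sum_a\proj a\otimes O_a$. The Pauli operator $Z$ on the test wire commutes with $O$ and $J$. By hypothesis, $Q$ therefore conjugates it to an axis on the outgoing test wire, which is $Z$ in a suitable basis. Let $R_1,R_2$ be the two rungs of the closing. Taking the crossing into account,
\[
H:=R_1(Z\otimes I)R_1^\dagger=R_2^\dagger(I\otimes Z)R_2 .
\]
Choose bases such that $R_1=\sum_bU_b\otimes\proj b$ and $R_2=\sum_a\proj a\otimes U'_a$. Then
\[
H=\sum_bU_bZU_b^\dagger\otimes\proj b=\sum_a\proj a\otimes U_a'^\dagger ZU'_a .
\]
The two expressions show that both partial traces of $H$ vanish. Hence the two blocks in each expression are opposite, and $H=\pm Z\otimes Z$. Relabeling the control basis of $R_2$ makes the sign positive.

Now $R_1$ conjugates $Z\otimes I$ to $Z\otimes Z$ and fixes $I\otimes Z$, so $R_1\ket{a,b}\propto\ket{a+b,b}$. Likewise $R_2\ket{a,b}\propto\ket{a,a+b}$. After the crossing, $Q\ket{a,b}\propto\ket{a,a+b}$. Thus $Q=\sum_a\proj a\otimes Q_a$, and $Q_0^\dagger Q_1$ has trace zero.

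Since $QJO=\sum_a\proj a\otimes Q_aJO_a$ is a tensor product, its two blocks are proportional. This gives $J(O_0O_1^\dagger)J^\dagger\propto Q_0^\dagger Q_1$, so $O_0^\dagger O_1$ also has trace zero. Both $O_0^\dagger O_1$ and $Q_0^\dagger Q_1$ are therefore axes up to phases. These phases can be absorbed in the bases of the first and last edges of the test wire.
\end{proof}

\subsection{Balanced functions}

Guards express equalities. We now show that equalities between the wires of a reversible circuit can force nonlinearity.

Let $\calB$ be the set of Boolean functions of $(x,y,z)$ that have weight four and vanish at $000$. A \emph{frame} is a triple of functions in $\calB$ that are the coordinates of a permutation of $\{0,1\}^3$.

\begin{lemma}\label{lem:frames}
Suppose that $\varphi\colon\calB\to\calB$ maps frames to frames and fixes $x$, $y$ and $z$. Then $\varphi(z+xy)=z+(x+\alpha)(y+\beta)+\alpha\beta$ for some bits $\alpha,\beta$.
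\end{lemma}

\begin{proof}
We first show that $\varphi(f+g)=\varphi(f)+\varphi(g)$ whenever $f,g,f+g\in\calB$. The pair $(f,g)$ takes each value twice, so it extends to a frame. Let $S$ be the set of the seven nonzero linear combinations of this frame. Any three linearly independent elements of $S$ form a frame. Hence the vectors $(-1)^{\varphi(h)}$, $h\in S$, together with the all-one vector, form an orthogonal basis of $\mathbb R^8$.

The vector $(-1)^{\varphi(f)+\varphi(g)}$ is orthogonal to the all-one vector, to $(-1)^{\varphi(f)}$ and to $(-1)^{\varphi(g)}$. It is also orthogonal to $(-1)^{\varphi(h)}$ for the four $h\in S$ outside the span of $f$ and $g$, because $(\varphi(f),\varphi(g),\varphi(h))$ is a frame. So it is a multiple of $(-1)^{\varphi(f+g)}$, and the two vectors agree at $000$.

Let $\mathcal E$ be the six-dimensional space of even-weight functions vanishing at $000$. Half the weight, modulo two, is a quadratic form $q$ on $\mathcal E$, and $\calB$ is the set of its nonzero zeros. Its bilinear form is the dot product on even-weight vectors of length seven, which is nondegenerate. Since $q$ vanishes on the span of $x,y,z$, there is a basis $f_1,f_2,f_3,g_1,g_2,g_3$ with
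\[
q\Bigl(\sum_ia_if_i+b_ig_i\Bigr)=\sum_ia_ib_i .
\]
Let $\Phi$ be the linear map that agrees with $\varphi$ on this basis. Every other element of $\calB$ is a sum of two elements of $\calB$ with fewer nonzero coordinates. Indeed, if $a_i\ne b_i$ for some $i$, we split off that basis vector. Otherwise the element is $(f_i+f_j)+(g_i+g_j)$ for some $i\ne j$. By induction, $\Phi=\varphi$ on $\calB$.

The quadratic form $q\circ\Phi$ thus vanishes on $\calB$. Evaluating it on the basis vectors, and on the sums of two basis vectors other than $f_i+g_i$, shows that it has the form $\sum_i\mu_ia_ib_i$. Evaluating it on $f_i+g_i+f_j+g_j$ gives $\mu_i=\mu_j$. So $q\circ\Phi$ is $0$ or $q$.

If it were $0$, the image of $\Phi$ would have dimension at most three, and the kernel at least three. A quadratic form in three or more variables over $\mathbb F_2$ has a nonzero zero. The kernel would then meet $\calB$, which is impossible. Hence $q\circ\Phi=q$.

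Finally, $(x,y,\varphi(z+xy))$ is a frame, so $\varphi(z+xy)=z+g(x,y)$ for some $g$ with $g(0,0)=0$. We have $g=\Phi(xy)$, and so $q(g)=q(xy)=1$. Thus $g$ has odd weight as a function of two variables, which means that it has degree two.
\end{proof}

\subsection{Forcing a Toffoli circuit}

Let $C$ be a circuit of Toffoli gates $(x,y,z)\mapsto(x,y,z+xy)$ in which every wire meets some gate. A \emph{variant} of $C$ is obtained by replacing each gate with a unitary of the form
\[
\ket{x,y,z}\mapsto\omega(x,y,z)\,\ket{x,\,y,\,z+(x+\alpha)(y+\beta)},
\]
where the bits $\alpha,\beta$ and the phase function $\omega$ may depend on the gate.

\begin{proposition}\label{prop:force}
If $C$ has $m$ gates, there is a sequence $\Gamma(C)$ of boxes and guards with $O(m)$ nodes, whose data wires are the wires of $C$, with the following properties.
\begin{itemize}
\item[(a)] Some binary code on $\Gamma(C)$ applies $C$ to the data bits and delivers all test bits.
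\item[(b)] Suppose that tensors make every gate of $\Gamma(C)$ unitary, and that the product of the gates is the tensor product of one-qubit unitaries on the test wires and a unitary $U$ on the data wires. Then $U$ is a variant of $C$, in suitable orthonormal bases of its individual input and output qubits.
\end{itemize}
\end{proposition}

\begin{proof}
List all permutations of $\{0,1\}^3$ that fix $000$ as $\pi_0,\dots,\pi_M$, with $\pi_0$ the identity and $\pi_M$ the Toffoli map. Replace each gate of $C$ by $M$ consecutive boxes on its three wires. In the classical code, the $i$-th box applies $\pi_i\pi_{i-1}^{-1}$. Mark a \emph{site} on each of the three wires at each position $i\in\{0,\dots,M\}$, that is, after $i$ boxes. \emph{Label} the three sites at position $i$ by the coordinate functions of $\pi_i$.

Concatenate three copies of this circuit, the second one in reverse, so that the code computes $C$, then $C^{-1}$, then $C$. Add two kinds of guards.
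\begin{itemize}
\item For each data wire, a \emph{reference guard} opens on it before the first copy and closes on it between the second and third copies.
\item For each gate of $C$, a guard joins each of its sites in the first two copies to each of its sites in the third copy that has the same label.
\end{itemize}
The openings or closings at a common site are placed in any order. Each gate of $C$ contributes a constant number of nodes. In the classical code, every guard sees the same bit at both ends. This proves (a).

We prove (b) in three steps.

\medskip\noindent\emph{The axes commute.}
Lemma~\ref{lem:guard} applies to every guard, since no gate before its opening or after its closing touches its test wire. The product of all gates is therefore $\sum_\kappa\proj\kappa\otimes U(\kappa)$, where $\kappa$ has one bit $\kappa_\gamma$ for each guard $\gamma$. By hypothesis, $U(\kappa)=U(0)\prod_\gamma\theta_\gamma^{\kappa_\gamma}$ for some phases $\theta_\gamma$, and we may take $U=U(0)$.

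In the circuit $U(0)$, the openings and closings act as the one-qubit gates $O_0$ and $Q_0$. Pull the axes $A_\gamma,B_\gamma$ back to the input by conjugating with the preceding part of this circuit, and call the results $\tilde A_\gamma,\tilde B_\gamma$. Then $U(0)^\dagger U(\kappa)$ is the time-ordered product of the operators $\tilde A_\gamma,\tilde B_\gamma$ with $\kappa_\gamma=1$.

For a single guard this gives $\tilde B_\gamma\tilde A_\gamma=\theta_\gamma I$. Both factors are Hermitian unitaries, so $\theta_\gamma=\pm1$. By changing the sign of $B_\gamma$ if necessary, we may assume that $\theta_\gamma=1$ and $\tilde B_\gamma=\tilde A_\gamma$.

Now let $\gamma$ be a reference guard and $\gamma'$ a guard of the second kind. Then $\gamma$ opens, $\gamma'$ opens, $\gamma$ closes and $\gamma'$ closes, in this order. Hence $(\tilde A_{\gamma'}\tilde A_\gamma)^2=I$, so the two operators commute. The reference guards provide one axis on each input qubit, and we use their eigenbases as input bases. All pulled-back axes are then diagonal.

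\medskip\noindent\emph{The circuit is classical.}
Cut the data wires at the boxes into \emph{segments}. Identify the qubits along a segment through the one-qubit gates of $U(0)$ on it. Every segment carries at least one axis. The axes on a segment commute, so they agree up to sign, and we use their eigenbasis for the segment.

Since the pulled-back axes are diagonal, every initial part of $U(0)$ maps basis states to multiples of basis states. Each box is therefore a permutation of $\{0,1\}^3$ with phases, and each segment has a \emph{value}, which is a Boolean function of the input. Since $\tilde A_\gamma=\tilde B_\gamma$, the values at the two ends of a guard are equal or complementary.

\medskip\noindent\emph{The gates are Toffoli gates.}
Go through the gates of $C$ in order. For a given gate, let $(x,y,z)$ be the values at position $0$ in the first copy. The values at each later position in that copy are obtained from $(x,y,z)$ by a permutation of $\{0,1\}^3$. The guards connect all sites of this gate that have a given label $f$, in all three copies. These sites thus have a common value up to complementation. Regard it as a function of $(x,y,z)$, normalize it to vanish at $000$, and call it $\varphi(f)$.

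The map $\varphi$ fixes $x,y,z$. It maps frames to frames, because every frame occurs at some position. By Lemma~\ref{lem:frames}, the values at position $M$ are $(x,y,z+(x+\alpha)(y+\beta))$ up to complementation. We remove the complementations in the first copy by relabeling the bases of these three segments.

The outputs of the third copy agree with those of the first, after one last relabeling. The phases of all the boxes that belong to one gate of $C$, in all three copies, are functions of that gate's $(x,y,z)$. Their product is the required function $\omega$.
\end{proof}

\subsection{The instance $G_n$}\label{sec:instance}

Let $r=2n+1$. The data wires are
\[
x_1,\dots,x_r,\qquad a_2,\dots,a_r,\qquad c_1,c_2,\qquad z_1,z_2,
\]
and we put $a_1=x_1$. Let $T_j$ be the Toffoli gate that adds $x_ja_{j-1}$ to $a_j$. By induction on $j$, the sequence
\[
L=T_r,\dots,T_3,T_2,T_3,\dots,T_r
\]
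adds $x_1\cdots x_j$ to $a_j$ for every $j\ge2$. Let $S$ consist of the two gates that add $c_ia_r$ to $z_i$, for $i=1,2$. The circuit $C$ that applies $S,L,S,L$ in this order adds $c_ix_1\cdots x_r$ to $z_i$ and restores all other wires.

The instance $G_n$ consists of $\Gamma(C)$ followed by two chains, called \emph{rows}. Row $i$ is the chain on $(c_i,x_1,\dots,x_r,z_i)$, and its nodes are $u_{i,0},\dots,u_{i,r+1}$. Row~1 comes first. We write $e_j$ for the edge from $u_{1,j}$ to $u_{2,j}$ on wire $x_j$:
\[
\begin{array}{ccccccccccc}
u_{1,0}&\to&u_{1,1}&\to&u_{1,2}&\to&\cdots&\to&u_{1,r}&\to&u_{1,r+1}\\
&&\downarrow e_1&&\downarrow e_2&&&&\downarrow e_r\\
u_{2,0}&\to&u_{2,1}&\to&u_{2,2}&\to&\cdots&\to&u_{2,r}&\to&u_{2,r+1}
\end{array}
\]
Classically, row $i$ sends $c_ix_1\cdots x_j$ along bond $j$ and adds the last of these bits to $z_i$. The rows thus undo $C$, and $G_n$ has a binary solution. It has $O(n)$ nodes, with fan-in and fan-out at most three. Let $P=\proj1$.

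\begin{proposition}\label{prop:rows}
For every unitary solution of $G_n$, there are an orthonormal basis of each wire edge incident with a row, and a basis $\eps_0^j,\eps_1^j$ (not necessarily orthogonal) of bond $j$ in each row, such that the tensor of $u_{i,j}$ is
\begin{equation}\label{eq:and}
\eps_0^{j-1}\otimes\xi\mapsto\eps_0^j\otimes\xi,\qquad
\eps_1^{j-1}\otimes\xi\mapsto\eps_1^j\otimes P\xi
\qquad(\xi\in\bbC^2)
\end{equation}
for $1\le j\le r$. Moreover, if all other tensors are kept fixed, the product of the gates is an injective linear function of the tensor at such a node.
\end{proposition}

\begin{proof}
Let $W_1,W_2$ be the operators of the rows. They do not touch the test wires, so $\Gamma(C)$ acts on the data wires as a variant $U$ of $C$, by Proposition~\ref{prop:force}. They do not touch $a_2,\dots,a_r$ either. Hence $U$ is the tensor product of a unitary on these wires and a unitary $U'$ on the others, and we can read off $U'$ from the inputs with $a_2=\dots=a_r=0$. Choose the bases of the last edges so that $W_2W_1U'=I$.

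On these inputs, the descending half of the first $L$ sets each $a_j$, $j\ge3$, to an affine function of $x_j$. The remaining gates of this $L$ successively add terms $(x_j+\alpha)(a_{j-1}+\beta)$ to $a_j$. Afterwards $a_r=f(x)$, where $f$ contains the monomial $x_1\cdots x_r$ and so has degree $r$. The phases from both copies of $L$ depend only on $x$. The phases from the gates with target $z_i$ depend only on $f(x),c_i,z_i$. So $U'=\Psi Y_1Y_2$, where $\Psi$ is diagonal on the $x$ wires and
\[
Y_i\ket{c_i,x,z_i}=\omega_i(f(x),c_i,z_i)\,\ket{c_i,\;x,\;z_i+(c_i+\alpha_i)f(x)+\gamma_i(c_i)}
\]
for some bits $\alpha_i$ and functions $\gamma_i$. These three factors commute.

Put $X=W_1Y_1=W_2^\dagger\Psi^\dagger Y_2^\dagger$. The first expression does not act on $c_2,z_2$, and the second does not act on $c_1,z_1$. So $X$ acts only on the $x$ wires, and
\[
W_1=XY_1^\dagger,\qquad W_2=Y_2^\dagger\Psi^\dagger X^\dagger .
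\]
We now use the fact that each $W_i$ has operator Schmidt rank at most two across each bond.

Fix $i$, and write $Y_i^\dagger=\sum_{c,b}\proj c\otimes F_b\otimes M_{c,b}$, where $F_b$ projects onto the strings with $f(x)=b$. Each $M_{c,b}$ is a diagonal or an antidiagonal unitary. The function $(c+\alpha_i)b+\gamma_i(c)$ has degree two, so three of the $M_{c,b}$ are of one type and the fourth is of the other. Relabel $c$ so that the fourth has index $(1,b_i)$.

The rank bound at the last bond shows that the four matrices span a space of dimension at most two. Hence the three of the same type are proportional. By changing the outgoing basis of $z_i$, we make them multiples of $I$. The three scalars can be absorbed into a diagonal unitary $D_i$ on the $x$ wires and a phase in the outgoing basis of $c_i$. This gives
\[
Y_i^\dagger=D_i\,(I+P\otimes F_{b_i}\otimes N_i),
\]
where $N_i$ is not a multiple of $I$. With $X_1=XD_1$ and $X_2=D_2\Psi^\dagger X^\dagger$, we obtain
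\[
W_1=I\otimes X_1\otimes I+P\otimes X_1F_{b_1}\otimes N_1,\qquad
W_2=I\otimes X_2\otimes I+P\otimes F_{b_2}X_2\otimes N_2,
\]
and $X_2X_1$ is diagonal.

The operators $I,P$ are linearly independent, and so are $I,N_1$. Across any cut between $x_j$ and $x_{j+1}$, the Schmidt rank of $W_1$ is therefore the sum of those of $X_1$ and $X_1F_{b_1}$. Both must equal one. Hence $X_1$ and $F_{b_1}$ are tensor products of one-qubit operators, and $f^{-1}(b_1)$ is a subcube. Since $f$ has degree $r$, this subcube is a single point. The same argument applies to $W_2$. Only one of $f^{-1}(0)$ and $f^{-1}(1)$ can be a single point, so $b_1=b_2$.

Relabel the $x$ wires so that this point is $1\cdots1$, and choose the bases of the edges $e_j$ so that $X_1=I$. Then $X_2$ is a tensor product of diagonal one-qubit unitaries, which we absorb in the outgoing bases. We arrive at
\[
W_i=I+P^{\otimes(r+1)}\otimes N_i .
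\]
This operator has Schmidt rank exactly two across each bond. Its Schmidt space on the left of bond $j$ is spanned by $I$ and $P^{\otimes(j+1)}$. The nodes $u_{i,0},\dots,u_{i,j}$ therefore compose to $I\otimes\eps_0^j+P^{\otimes(j+1)}\otimes\eps_1^j$ for some basis $\eps_0^j,\eps_1^j$ of the bond. Comparing these expressions for $j-1$ and $j$, and using the independence of $I$ and $P^{\otimes j}$, gives \eqref{eq:and}.

Finally, the part of the row on either side of $u_{i,j}$ consists of two linearly independent operators, indexed by a basis of the bond. So $W_i$ depends injectively on the tensor at $u_{i,j}$. All other gates are invertible.
\end{proof}

The map \eqref{eq:and} has rank three. A stabilizer protocol can be completed by measurements in the computational basis. Each tensor $A_v(\ell)$ is then a stabilizer state read as a matrix, and its rank is a power of two. This proves Corollary~\ref{cor}(d).

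\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The Appendix illustrates the notions used below on the protocol of Ref.~\cite{KLNR11}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement (i) was shown above. For (ii), consider a completed perfect protocol. By Lemma~\ref{lem:unitary}, Proposition~\ref{prop:rows} applies at every leaf. When the row is fixed, we write $u_j$ for $u_{i,j}$.

\medskip\noindent{\bf Part 1.}
We first attach some data, called \emph{marks}, to each leaf. Let $\lambda_j$ be the line spanned by $\eps_1^j$, and let $\lambda_j^*$ be the line spanned by the corresponding vector of the dual basis. Let $\nu_j$ be the line spanned by the basis vector $\ket0$ of $e_j$. The mark $\nu_j$ is common to both rows.

For a tensor $A$ at $u_j$, a vector $y$ on bond $j-1$ and a vector $\xi$ on $e_j$, define
\[
A[y,\xi]=(I\otimes\bra\xi)A(y\otimes\cdot\,)\ \text{ in row 1},\qquad
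A[y,\xi]=A(y\otimes\xi)\ \text{ in row 2}.
\]
By \eqref{eq:and}, the tensor $A$ of $u_j$ at any leaf satisfies the following, for nonzero $y$ and $\xi$ and the marks of that leaf.
\begin{itemize}
\item[(M1)] $A[y,\xi]=0$ if and only if $y\in\lambda_{j-1}$ and $\xi\in\nu_j$.
\item[(M2)] The space $A(y\otimes\bbC^2)$ is nonzero. It lies in $\lambda_j\otimes\bbC^2$ if and only if $y\in\lambda_{j-1}$.
\end{itemize}
So $A$ alone determines $\lambda_{j-1}$, $\lambda_j$ and $\nu_j$. Transposing both bonds and passing to the dual bases preserves the form \eqref{eq:and}. The same statements thus hold for the marks $\lambda^*$, with the row read from right to left. In particular, all marks are well-defined functions of the leaf.

Next we claim that, for $v=u_j$ with $1\le j\le r$ and for every history $h$,
\begin{equation}\label{eq:span}
\calA_v(h)=\operatorname{span}\{A_v(\ell):\ell\text{ is a leaf below }h\}.
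\end{equation}
We use induction from the leaves. If $v$ is not the speaker at $h$, then $\calA_v$ is the same at $h$ and at each of its children. If $v$ is the speaker, with Kraus operators $K$ satisfying $\sum K^\dagger K=I$, then $\calA_v(h)$ is the sum of the row spaces of the operators $KK_v(h)$. It remains to check that an outcome with $KK_v(h)\ne0$ has positive probability.

Let $A$ be a nonzero row of $KK_v(h)$, and let $\ell$ be any leaf below $h$. Starting from the state after this outcome, select the row $A$ at $v$, and apply at all other nodes their Kraus operators from $h$ to $\ell$. The result is the state at $\ell$ with $A_v(\ell)$ replaced by $A$. It is nonzero by the injectivity in Proposition~\ref{prop:rows}. This proves \eqref{eq:span}.

\medskip\noindent{\bf Part 2.}
Fix a run $h_0,h_1,\dots$ of the completed protocol, where step $t$ leads from $h_{t-1}$ to $h_t$. For a mark $\mu$, let $\tau(\mu)$ be the least $t$ such that $\mu$ is constant on the leaves below $h_t$. Put $\tau_j=\tau(\lambda_j)$. We prove two rules, valid in either row for $1\le j\le r$. In both proofs, $y\in\lambda_{j-1}$ and $\xi\in\nu_j$ are nonzero vectors and $\lambda=\lambda_j$, all taken at the leaf of the fixed run.

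\medskip\noindent\emph{Rule 1. The number $t=\max\{\tau_{j-1},\tau(\nu_j)\}$ is positive, and $u_j$ speaks at step $t$.}

By (M1), the tensor of $u_j$ satisfies $A[y,\xi]=0$ at every leaf below $h_t$. This condition is linear in $A$, so by \eqref{eq:span} it holds on $\calA_{u_j}(h_t)$. It does not hold on $\calA_{u_j}(h_0)$, which contains all tensors. Hence $t\ge1$.

If $u_j$ does not speak at step $t$, then $\calA_{u_j}(h_{t-1})=\calA_{u_j}(h_t)$, so the condition holds at every leaf below $h_{t-1}$. By (M1), both $\lambda_{j-1}$ and $\nu_j$ are constant on these leaves. This contradicts the definition of $t$.

\medskip\noindent\emph{Rule 2. If $\tau_{j-1}\ne\tau_j$, then $u_j$ speaks at step $t=\max\{\tau_{j-1},\tau_j\}$.}

By (M2) and \eqref{eq:span}, the linear condition $A(y\otimes\bbC^2)\subseteq\lambda\otimes\bbC^2$ holds on $\calA_{u_j}(h_t)$. If $u_j$ does not speak at step $t$, it holds at every leaf below $h_{t-1}$. One of $\lambda_{j-1},\lambda_j$ is already constant on these leaves. By (M2), the other is constant too, which is again a contradiction.

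\medskip\noindent{\bf Part 3.}
Call $j\in\{2,\dots,r-1\}$ \emph{good} for row $i$ if $\tau(\nu_j)$ is not a step at which $u_{i,j}$ speaks. A step has only one speaker, so each of these $2n-1$ indices is good for at least one row. Fix a row with good indices $j_1<\dots<j_n$, and put $v_s=u_{j_s}$. By Rule~1, $u_j$ speaks at step $\tau_{j-1}$ whenever $j$ is good.

Let $j<j'$ be good. We claim that $\tau_{j'-1}<\tau_{j-1}$. Let $t=\max\{\tau_{j-1},\dots,\tau_{j'-1}\}$, and let $p\le p'$ be the first and last indices at which the maximum is attained. Then $u_{p'+1}$ speaks at step $t$: this follows from the goodness of $j'$ if $p'=j'-1$, and from Rule~2 otherwise. If $p>j-1$, Rule~2 shows that $u_p$ also speaks at step $t$, which is impossible. Hence $\tau_{j-1}=t\ge\tau_{j'-1}$. The inequality is strict, because the two steps have the different speakers $u_j$ and $u_{j'}$.

So $v_n,\dots,v_1$ speak in this order, at the steps $\tau(\lambda_{j_s-1})$. The same argument for the marks $\lambda^*$, with the same good indices, shows that $v_1,\dots,v_n$ speak in this order, at the steps $\tau(\lambda^*_{j_s})$.

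It remains to show that none of these steps was added in the completion. Let $h$ be the history at which the completion starts. The added instruments are fixed by $h$, one for each node. Let $\ell,\ell'$ be leaves below $h$, and let $1\le j\le r-1$. In $\ell$, replace the added outcome of $u_{j+1}$ by its outcome in $\ell'$. By injectivity, the resulting sequence of outcomes has positive probability, so it is a leaf $\ell''$.

The leaf $\ell''$ has the same tensor at $u_j$ as $\ell$, and the same tensor at $u_{j+1}$ as $\ell'$. Each of these two tensors determines $\lambda_j$ and $\lambda_j^*$. These marks therefore agree at $\ell$ and $\ell'$, so they are already constant below $h$. All the steps found above belong to the original protocol.
\end{proof}

\section{Codes of small nonlinear depth}

We now show that it is the nonlinear nodes that cost rounds. In a binary code, call a non-target node \emph{affine} if all its functions $f_e$ are affine, and \emph{nonlinear} otherwise. Sources are affine, since they have one input. The \emph{level} of a nonlinear node is the largest number of nonlinear nodes on a path ending at it. The \emph{nonlinear depth} $\delta$ is the largest level, or zero if there is none. The following protocol combines the corrections of Ref.~\cite{KLNR11} with the out-of-order execution of linear codes \cite{BH}.

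Let $g_e(x)$ be the bit that the code sends on edge $e$. At an affine node, let $L_{e,e'}$ be the coefficient of the incoming edge $e'$ in $f_e$. Write the EPR-pair of $e$ as a uniform superposition of $\ket{y_e}\ket{y_e}$. The input qubit of $s_i$ serves as its half of the virtual edge, with $y_e=x_i$. Each non-target node performs two operations.

\medskip\noindent\emph{Encoding.}
For each outgoing edge $e$, an affine node adds $f_e(y_{\rm in})$ to its half of $e$, and a nonlinear node adds $f_e(y_{\rm in}+d_{\rm in})$. The subscript refers to the node's incoming edges. The node then measures that half, with outcome $m_e$. The offsets are defined by $d_e=0$ on virtual edges, $d_e=m_e$ if the tail of $e$ is nonlinear, and $d_e=m_e+\sum_{e'}L_{e,e'}d_{e'}$ if it is affine. By induction in topological order, the surviving terms are those with $y_e=g_e(x)+d_e$ for all $e$.

\medskip\noindent\emph{Erasing.}
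The node measures its half of each incoming edge $e$ in the Hadamard basis, with outcome $a_e$. A nonlinear node first applies the phase $(-1)^{\sum_ep_ef_e(y_{\rm in}+d_{\rm in})}$, where the sum is over its outgoing edges. Here $p_e=0$ if the head of $e$ is a target, $p_e=a_e$ if it is nonlinear, and $p_e=a_e+\sum_{e'}L_{e',e}p_{e'}$ if it is affine.

\medskip
Up to a term independent of $x$, each node contributes $\sum_ep_eg_e(x)$ to the exponent of $-1$, where the sum is over all its incoming and outgoing edges. Edges between non-target nodes are counted twice and cancel. What remains is $(-1)^{\sum_ip_ix_i}$, where $p_i$ belongs to the virtual edge of $s_i$. The target $t_i$ removes its offset and its part of this phase by Pauli operators.

Affine nodes need no information, so they perform both operations in round~1. A nonlinear node of level $l$ encodes in round $l+1$, since its offsets depend only on affine nodes and on nonlinear nodes of lower level. It then erases in round $2\delta+1-l\ge l+1$, since its coefficients $p_e$ depend only on affine nodes and on nonlinear nodes of higher level. This proves the following result.

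\begin{theorem}\label{thm:upper}
If an instance of the $k$-pair problem has a binary solution of nonlinear depth $\delta$, then its quantum version has a perfect solution with $\max\{1,2\delta\}$ rounds in the model of Section~\ref{sec:model}.
\end{theorem}

The solution of $G_n$ has nonlinear depth $O(n)$. By Corollary~\ref{cor}(a), the dependence on $\delta$ in Theorem~\ref{thm:upper} is therefore optimal in the worst case, up to a constant factor.

\section*{Appendix: Example of the marks}

Consider row~2 of $G_n$ under the protocol of Ref.~\cite{KLNR11}. Let $b_j$ be the outcome obtained when $u_{j+1}$ measures bond $j$ in the Hadamard basis. The node $u_j$ computes the AND of its bond bit $y$ and its wire bit $x$. Later it corrects the phase caused by $b_j$ and measures its own incoming bond. Up to a diagonal gate on the wire and the Pauli operators from teleportation, its tensor is
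\[
\ket{y,x}\mapsto(-1)^{b_{j-1}y+b_jyx}\,\ket{yx,\,x}.
\]
This has the form \eqref{eq:and} with $\eps_0^j=\ket0$ and $\eps_1^j=(-1)^{b_j}\ket1-\ket0$.

The mark $\nu_j$ is determined when $u_{1,j}$ teleports along $e_j$, so all the indices $2,\dots,r-1$ are good for row~2. The mark $\lambda_j^*$ is spanned by $\bra1$, up to the Pauli operator on bond $j$. It is determined when $u_j$ teleports along that bond, during the forward pass. The mark $\lambda_j$ also depends on $b_j$. It is determined only when $u_{j+1}$ announces $b_j$, during the backward pass.

\end{document}
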